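# A Randomized Projection Method for Escaping Spurious Solutions of Variational Inequalities with a Minty Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider common solutions of a Lipschitz variational inequality without monotonicity, a nonexpansive fixed point problem and a monotone inclusion. We assume that some common solution $p$ in a known ball also solves the dual (Minty) inequality. Existing methods may stop at spurious solutions far from $p$. In $\mathbb R^d$, our randomized method uses polynomially many evaluations in $d$ and $\log(1/\varepsilon)$. With any fixed confidence, it returns an approximate solution that remains one when moved any prescribed fraction, up to $1/(8d)$, of the way to $p$. This fraction is optimal up to a factor of order $\log d$. Two consequences follow in the real-number model. If the operator is polynomial, the ball lies well inside the feasible set and $p$ is an isolated zero, then $p$ itself is computed in time polynomial in the dimension, the degree, and the logarithms of the inverse accuracy and of a condition number. A polynomial that is nondecreasing along segments from an unknown point is globally minimized in polynomial time over a compact convex set with a projection oracle.

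**MSC:** 47J20; 65K15; 90C26; 90C60

**Keywords:** variational inequalities; Minty solutions; without monotonicity; fixed points; ellipsoid method; global optimization

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. For a continuous mapping $A:C\to H$, the variational inequality and its dual have the solution sets
$$SOL(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},$$
$$SOL_D(C,A)=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}.$$
The second set is convex and contained in the first, and they coincide when $A$ is monotone. We call a solution *spurious* if it is not a dual solution.

Without monotonicity the distinction matters. If $A=\nabla f$, a solution is only a stationary point, while a dual solution is a global minimizer. If $A$ collects the partial gradients of the players' costs in a game, a dual solution is a Nash equilibrium even when the costs are nonconvex. Spurious solutions can be numerous. The mapping
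$$(Ax)_i=x_i(x_i-1)^2,\qquad C=[-2,2]^d, \tag{1.1}$$
has $2^d$ solutions, and only $0$ is a dual solution.

Ye and He [1] proved that a double projection method in $\mathbb R^d$ converges to a solution whenever $SOL_D(C,A)\neq\emptyset$. Burachik and Díaz Millán [2] treated set-valued mappings, and complexity bounds polynomial in $1/\varepsilon$ appear in [3, 4]. Anagnostides, Farina, Sandholm and Zhang [5] obtained an ellipsoid method polynomial in $d$ and $\log(1/\varepsilon)$. All these results assume that a dual solution exists, but guarantee only an exact or approximate ordinary solution. Moreover, deciding whether a dual solution exists is coNP-hard [5].

Arunchai, Plubtieng and Seangwattana [6] asked for more: convergence to an identified point of the common solution set
$$\Theta=SOL(C,A)\cap F(S)\cap(B+M)^{-1}(0).$$
Here $F(S)$ is the fixed point set of a nonexpansive mapping, $B$ is inverse strongly monotone and $M$ is maximal monotone. Their target is the point of $\Theta$ nearest to the initial point. However, the half-spaces of their method can exclude that point (Remark 2.5). The points guaranteed to survive are those of
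$$\Theta_D=SOL_D(C,A)\cap F(S)\cap(B+M)^{-1}(0).$$
This leads to our question: *can a projection method get past the spurious solutions and reach $\Theta_D$ at polynomial cost?*

We answer it for Lipschitz $A$, given a ball that contains some $p\in\Theta_D$. The obstacle turns out to be the thickness of the set of approximate solutions along rays from $p$.

- In $\mathbb R^d$, a randomized method gets past spurious sets of relative radial thickness below $1/(16d)$ at polynomial cost (Theorem 3.1). The same holds in a Hilbert space if $p$ is close enough to a known $d$-dimensional affine subspace.
- Relative thickness of order $t$ can force $e^{\Omega(td)}$ evaluations for every randomized method (Theorem 3.6).
- If $A$ is polynomial or analytic on $\mathbb R^d$ and the ball lies well inside $C$, the whole segment from the output to $p$ consists of approximate solutions. An isolated $p$ is therefore found, whatever the other solutions are (Theorem 3.3 and Corollary 3.4). Without isolation the task is NP-hard (Proposition 3.7).
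- A polynomial that is nondecreasing along segments from an unknown point can be globally minimized over a compact convex set in randomized polynomial time, given gradients and projections (Corollary 3.5).

The closest results to the last one concern star-convex functions [7] and quasar-convex functions [5, 8]. In both classes every stationary point is a global minimizer, which already fails for the potential of (1.1).

We borrow two ideas. Using the depth of an extragradient cut to bound the volume of the ellipsoids from below comes from [5]. Gaussian sampling within an ellipsoid method appears in [7, 9], and the near-invariance of a Gaussian under a small homothety is used in bandit convex optimization [9, 10]. Our main additional tool is a rank-two ellipsoid update (Lemma 2.2). It accepts cuts through random points at distance up to $1/(2\sqrt d)$ from the centre, whereas classical shallow cuts must pass within $1/d$ of it [11].

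## 2. Preliminaries

We make the following standing assumptions.

- $A:C\to H$ is $L$-Lipschitz and $S:C\to C$ is nonexpansive.
- $B:C\to H$ is $\beta$-inverse strongly monotone.
- $M$ is maximal monotone with domain in $C$.

Write $\mathbb B(x,R)$ for a closed ball and $|E|$ for the Lebesgue measure of $E\subset\mathbb R$. Fix $x_1\in H$ and $R>0$, put $\lambda=1/(2L)$, and define on $H$
$$T_1=P_C(I-\lambda AP_C),\quad T_2=SP_C,\quad T_3=(I+\beta M)^{-1}(I-\beta B)P_C,\quad T_4=P_{\mathbb B(x_1,R)}.$$
The mappings $T_2,T_3,T_4$ are nonexpansive [12], and $T_1$ is $3/2$-Lipschitz. The residual
$$r(x)=\max_{1\le i\le4}\|x-T_ix\|$$
is therefore $5/2$-Lipschitz. Since $T_1,T_2,T_3$ take values in $C$, the zero set of $r$ is $\Theta\cap\mathbb B(x_1,R)$.

Suppose $r(x)>0$, and let $i$ be the first index attaining the maximum. Put
$$v=x-T_1x-\lambda(AP_Cx-AT_1x)\ \text{ if } i=1,\qquad v=x-T_ix\ \text{ otherwise},$$
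and $a(x)=v/\|v\|$. For $i=1$ this is the standard direction of [13]. One *evaluation* means computing $r(x)$ and, if $r(x)>0$, also $a(x)$. Running times refer to exact real arithmetic with Gaussian sampling.

**Lemma 2.1.** *Let $x\in H$ and $p\in\Theta_D\cap\mathbb B(x_1,R)$.*

(i) *The point $z=T_1x$ satisfies $0\le\langle Az,z-p\rangle\le3Lr(x)\|z-p\|$.*

(ii) *If $r(x)>0$, then $a(x)$ is well defined and $\langle a(x),x-p\rangle\ge r(x)/2$.*

*Proof.* Let $e=x-z$ and $v=e-\lambda(AP_Cx-Az)$. Since $\|P_Cx-z\|\le\|e\|$, we have $\|v-e\|\le\|e\|/2$. Also $v-\lambda Az\in N_C(z)$, so
$$\langle v,z-p\rangle\ge\lambda\langle Az,z-p\rangle\ge0.$$
Together with $\|v\|\le\frac32r(x)$, this proves (i).

If $i=1$, then $v\ne0$ and
$$2\langle v,x-p\rangle\ge2\langle v,e\rangle\ge\|v\|^2+\tfrac34\|e\|^2\ge\|v\|\,\|e\|.$$
If $i>1$, expanding $\|T_ix-p\|^2\le\|x-p\|^2$ gives $2\langle x-T_ix,x-p\rangle\ge\|x-T_ix\|^2$. This proves (ii). ∎

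From now on, $\tau=1/(8d)$.

**Lemma 2.2.** *Let $u,y\in\mathbb R^d$ with $\|u\|=1$ and $\|y\|\le1/(2\sqrt d)$. Put $b=\langle u,y\rangle$, $w=u/2+dy$ and*
$$G=I+\frac\tau2(uw^{\mathsf T}+wu^{\mathsf T}),\qquad g=\frac\tau2(u-bw),\qquad h=1+\tau b+\langle g,G^{-1}g\rangle. \tag{2.1}$$
*Then $G$ is positive definite and $h>0$. The ellipsoid $-G^{-1}g+\sqrt h\,G^{-1/2}\,\mathbb B(0,1)$ contains every $z$ satisfying*
$$\|z\|\le1,\qquad\langle u,z-y\rangle\le0,\qquad\langle y,z\rangle\ge-\frac1{2d}. \tag{2.2}$$
*Moreover, $\det(\sqrt h\,G^{-1/2})\le e^{-1/(64d)}$.*

*Proof.* We have $\|w\|\le\sqrt d$, $|b|\,\|w\|\le1/2$ and $\|g\|\le3\tau/4$. The Frobenius norm of $G-I$ is at most $\tau\sqrt d\le1/8$. Hence $G\succeq\frac78I$, $h>0$ and $\langle g,G^{-1}g\rangle\le\tau^2$.

If $z$ satisfies (2.2), then $1+\langle w,z\rangle\ge0$. Therefore
$$0\ge\|z\|^2-1+\tau(\langle u,z\rangle-b)(1+\langle w,z\rangle)=\langle z+G^{-1}g,\,G(z+G^{-1}g)\rangle-h,$$
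which is the inclusion.

Apply $\ln(1+s)\ge s-s^2$, valid for $|s|\le1/2$, to the eigenvalues of $G-I$. Their sum is $\tau/2+\tau db$, so
$$\ln\det G\ge\tau/2+\tau db-\tau^2d.$$
On the other hand, $d\ln h\le\tau db+\tau^2d$. Thus
$$d\ln h-\ln\det G\le-\tau/2+2\tau^2d=-1/(32d).\qquad∎$$

We will not be able to check the last condition in (2.2). It holds with high probability when $z$ is fixed and $y$ is a sufficiently small Gaussian vector.

**Lemma 2.3** (Remez; see [14, Section 5.1]). *Let $\varphi$ be a real polynomial of degree at most $k$, and let $E$ be a subset of positive measure of a compact interval $J$. Then*
$$\max_J|\varphi|\le(4|J|/|E|)^k\sup_E|\varphi|.$$

The analytic counterpart is a form of the classical two-constants theorem. We prove it because we need the dependence on $|E|$.

**Lemma 2.4.** *Let $\rho>0$ and $\Omega=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<\rho\}$. There is $b_\rho\ge1$ with the following property. Suppose $\varphi$ is holomorphic on $\Omega$ with $|\varphi|\le1$, and $|\varphi|\le\kappa\in(0,1)$ on a closed set $E\subset[0,1]$ of positive measure. Then*
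$$\max_{[0,1]}|\varphi|\le\kappa^{1/(b_\rho\ln(e/|E|))}.$$

*Proof.* For distinct $s,t\in[0,1]$, the Green function of $\Omega$ satisfies
$$c_1\le g_\Omega(t,s)\le c_2+\ln(1/|t-s|),$$
with positive constants depending only on $\rho$. The potential $W(\zeta)=|E|^{-1}\int_Eg_\Omega(\zeta,s)\,ds$ is continuous on $\Omega$, is harmonic off $E$, and tends to $0$ at $\partial\Omega$. For a suitable $b_\rho\ge 1$ we have, on $[0,1]$,
$$c_1\le W\le c_2+1+\ln(2/|E|)\le\Lambda:=c_1b_\rho\ln(e/|E|).$$
The function $\ln|\varphi|+\Lambda^{-1}\ln(1/\kappa)W$ is subharmonic on $\Omega\setminus E$. It is nonpositive on $E$ and has nonpositive upper limits at the boundary of $\Omega\setminus E$. By the maximum principle it is nonpositive on $\Omega$. Now use $W\ge c_1$ on $[0,1]$. ∎

**Remark 2.5.** We assume $\Theta_D\ne\emptyset$, whereas [6, Theorem 3.1] assumes only that $SOL_D(C,A)$ and $\Theta$ are separately nonempty. That hypothesis is not sufficient for the conclusion stated there. Take (1.1) with $d=1$, $S\equiv1$, $B=0$ and $M=N_C$. Then $SOL_D(C,A)=\{0\}$ and $\Theta=\{1\}$. Started at $1/2$, the algorithm of [6] produces a first half-space $(-\infty,u_1]$ with $0<u_1\le1/2$. All later iterates lie in it, so they cannot converge to $1$.

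## 3. Main results

We give the algorithm and its general guarantee, then specialize the mappings, and finally show the limits of the result.

Let $V$ be a $d$-dimensional subspace of $H$. In the algorithm and in the proof of Theorem 3.1, we identify $x_1+V$ isometrically with $\mathbb R^d$, with $x_1$ as origin. If $H=\mathbb R^d$, we take $V=H$.

**Algorithm 1.** Choose $\varepsilon\in(0,R]$ and $\alpha\in(0,1/3)$. Put
$$K=\lfloor64d^2\ln(8R/\varepsilon)\rfloor+1,\qquad m=18\alpha^{-2}\ln(3K/\alpha),\qquad D=(24dKm/\alpha)^{1/7},$$
$$N=\lceil Dm\rceil,\qquad\ell=4\sqrt{\ln D},\qquad\sigma=1/(2d\ell).$$
Start with $c=0$ and $Q=2RI$.

**Step 1.** Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_N\in\mathbb R^d$ and compute the residuals $r(c+\sigma Q\xi_j)$.

**Step 2.** If all of them are at most $\varepsilon$, draw a new standard Gaussian vector $\xi$ and return $x=c+\sigma Q\xi$.

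**Step 3.** Otherwise, take the first $j$ whose residual exceeds $\varepsilon$. Put $y=\sigma\xi_j$ and $a=P_V\,a(c+Qy)$. If $a=0$ or $\|y\|>1/(2\sqrt d)$, return $x=x_1$.

**Step 4.** Put $u=Q^{\mathsf T}a/\|Q^{\mathsf T}a\|$ and compute $G,g,h$ by (2.1). Replace $(c,Q)$ by
$$\big(c-QG^{-1}g,\ \sqrt h\,QG^{-1/2}\big).$$

**Step 5.** If $K$ updates have been made, return $x=x_1$. Otherwise go to Step 1.

**Theorem 3.1.** *Let $p\in\Theta_D$ satisfy $\|p-x_1\|\le R$ and $\operatorname{dist}(p,x_1+V)\le\varepsilon/4$. Algorithm 1 makes*
$$O\big((d/\alpha)^{5/2}\ln^{6/5}(8R/\varepsilon)\big) \tag{3.1}$$
*evaluations, with an absolute implied constant. Let $x$ be its output and put $x(t)=x+t(p-x)$. Then*
$$\mathbb P\{r(x(t))>2\varepsilon\}\le\alpha\qquad\text{for every }t\in[0,1/(8d)]. \tag{3.2}$$
*In particular, with probability at least $1-3\alpha$, the closed set $E=\{t\in[0,\tau]:r(x(t))\le2\varepsilon\}$ satisfies*
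$$0\in E\qquad\text{and}\qquad|E|\ge\frac1{16d}. \tag{3.3}$$

*Proof.* There are at most
$$KN\le2KDm=2(24d/\alpha)^{1/7}(Km)^{8/7}$$
evaluations. Since $K\le65d^2\ln(8R/\varepsilon)$ and $\ln(3K/\alpha)=O((K/\alpha)^{1/40})$, this gives (3.1).

*The ellipsoids keep $2d$ fixed points.* Let $\hat p$ be the projection of $p$ onto $x_1+V$, and let $e_1,\dots,e_d$ be the standard basis. Call the points $\hat p\pm(\varepsilon/4)e_i$ *protected*. Call a round *safe* if its ellipsoid $c+Q\,\mathbb B(0,1)$ contains all protected points. The first round is safe.

In a safe round, call a sample $\xi_j$ *bad* if $\|\xi_j\|_\infty>\ell$, or if $\langle\xi_j,Q^{-1}(q-c)\rangle<-\ell$ for some protected $q$. The vectors $Q^{-1}(q-c)$ have norm at most $1$ and are determined before the round begins. Each sample is therefore bad with conditional probability at most $4de^{-\ell^2/2}=4dD^{-8}$. The probability that a bad sample ever occurs is at most
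$$4dKND^{-8}\le8dKmD^{-7}=\alpha/3. \tag{3.4}$$

Suppose no bad sample occurs, and a safe round reaches Step 3. Then $\|y\|\le\sigma\ell\sqrt d=1/(2\sqrt d)$. Each protected $q$ is within $\varepsilon/2$ of $p$, so Lemma 2.1(ii) gives
$$\langle a,c+Qy-q\rangle>0.$$
Hence $a\ne0$, and $z=Q^{-1}(q-c)$ satisfies $\langle u,z-y\rangle\le0$. Also $\langle y,z\rangle\ge-\sigma\ell=-1/(2d)$. By Lemma 2.2, the updated ellipsoid contains all protected points, and $|\det Q|$ is multiplied by at most $e^{-1/(64d)}$.

An ellipsoid containing the protected points satisfies $\|Q^{-1}e_i\|\le4/\varepsilon$ for all $i$. Hadamard's inequality then gives $|\det Q|\ge(\varepsilon/4)^d$. The initial determinant is $(2R)^d$, so at most $64d^2\ln(8R/\varepsilon)<K$ updates occur. Thus, without bad samples, the algorithm stops at Step 2 of a safe round.

*The last Gaussian is concentrated on approximate solutions.* Let $U=\{z\in\mathbb R^d:r(z)>\varepsilon\}$. Let $\nu$ be the law of $c+\sigma Q\xi$ in the current round, and put $\nu_0=\alpha^2/(18D)$. A round with $\nu(U)>\nu_0$ stops at Step 2 with conditional probability at most $e^{-N\nu_0}$. The probability of stopping in any such round is therefore at most
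$$Ke^{-N\nu_0}\le\alpha/3. \tag{3.5}$$

*Moving towards $p$.* Condition on stopping at Step 2 of a safe round with $\nu(U)\le\nu_0$, and on the values of $c$ and $Q$. Fix $t\in[0,\tau]$ and put $s=1-t$. Then
$$x+t(\hat p-x)=c+\sigma Q(s\xi+\mu),\qquad\mu=\frac t\sigma Q^{-1}(\hat p-c),\qquad\|\mu\|\le\frac\tau\sigma=\frac\ell4.$$
Let $Z$ be the density of $\mathcal N(\mu,s^2I)$ with respect to $\mathcal N(0,I)$. Completing the square in each coordinate gives
$$\mathbb EZ^2=\big(s^2(2-s^2)\big)^{-d/2}\exp\Big(\frac{\|\mu\|^2}{2-s^2}\Big)\le(1-4t^2)^{-d/2}e^{\ell^2/16}\le2D.$$
By the Cauchy–Schwarz inequality, the conditional probability that $x+t(\hat p-x)\in U$ is at most $\sqrt{2D\nu_0}=\alpha/3$.

Combining this with (3.4) and (3.5), we get $r(x+t(\hat p-x))\le\varepsilon$ with probability at least $1-\alpha$. Since $r$ is $5/2$-Lipschitz and $t\|p-\hat p\|\le\varepsilon/32$, we obtain (3.2).

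Finally, Fubini's theorem gives $\mathbb E\,|[0,\tau]\setminus E|\le\alpha\tau$. By Markov's inequality, $|E|<\tau/2$ has probability at most $2\alpha$. Together with (3.2) at $t=0$, this proves (3.3). ∎

Thus the output can be far from $p$ only if approximate solutions fill half of a segment pointing at $p$. Our first consequence allows arbitrary constraints and does not depend on the number of solutions.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, let $\eta>0$ and $\Theta_R=\Theta\cap\mathbb B(x_1,R)$. Suppose that*

(A) *every $z$ with $r(z)\le2\varepsilon$ is within $\eta$ of a point of $\Theta_R$;*

(B) *distinct points of $\Theta_R$ are more than $65d\eta$ apart.*

*Then $\|x-p\|\le\eta$ with probability at least $1-3\alpha$.*

*Proof.* Assume (3.3). The segment $[x,x(\tau)]$ has length $l=\tau\|x-p\|$. By (A) and (B), its points of residual at most $2\varepsilon$ lie in intervals of length at most $2\eta$, separated by gaps of length at least $8\eta$. Hence
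$$l/2\le2\eta\big(1+l/(8\eta)\big).$$
So $l\le8\eta$, that is, $\|x-p\|\le64d\eta$. By (A), $x$ is within $\eta$ of a point of $\Theta_R$. That point is within $65d\eta$ of $p$, so by (B) it equals $p$. ∎

If $H=\mathbb R^d$ and $\Theta_R$ is finite, then (B) holds for small $\eta$, and (A) then holds for small $\varepsilon$ by compactness.

In the rest of the paper, $H=V=\mathbb R^d$. For polynomial and analytic mappings, (3.3) extends from a short piece of the segment to all of it. No assumption on the other solutions is then needed.

**Theorem 3.3.** *Let $p\in\Theta_D\cap\mathbb B(x_1,R)$ and $\delta\in(0,1)$. Suppose that $A$ is defined on $\mathbb R^d$, and that on $\mathbb B(x_1,2R)$ it is $L$-Lipschitz with $\|A\|\le LR$. Assume one of the following conditions, and define $\kappa$ accordingly.*

(P) *The components of $A$ are polynomials of degree at most $k$, where $k\ge1$. Put $\kappa=\delta(64d)^{-k}$.*

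(H) *$A$ extends holomorphically, with norm at most $LR$, to the open $3\rho R$-neighbourhood of $\mathbb B(x_1,2R)$ in $\mathbb C^d$. Put $\kappa=\delta^{\,b_\rho\ln(16ed)}$.*

*Run Algorithm 1 with $\varepsilon=\kappa R/10$. With probability at least $1-3\alpha$, its output has the following properties.*

(i) *If $C\supset\mathbb B(x_1,2R)$, then $\|Az\|\le\delta LR$ and $r(z)\le\sqrt\delta R$ for every $z\in[x,p]$.*

(ii) *If $A=\nabla f$, then $f(P_Cx)-\min_Cf\le4\delta LR^2$.*

*The number of evaluations is $O((d/\alpha)^{5/2}\Lambda^{6/5})$, where $\Lambda=k\ln(2d)+\ln(2/\delta)$ under* (P) *and $\Lambda=b_\rho\ln(2d)\ln(2/\delta)$ under* (H).

*Proof.* The count follows from (3.1). Assume (3.3), and note that $\kappa\le\delta$. Since $r(x)\le2\varepsilon$, we have $\|x-x_1\|\le R+2\varepsilon$. Thus $[x,p]\subset\mathbb B(x_1,R+2\varepsilon)$ and $\|x-p\|\le3R$.

For $\|v\|\le1$, put $\varphi_v(t)=\langle Ax(t),v\rangle/(LR)$. Under (P) this is a polynomial of degree at most $k$. Under (H) it extends holomorphically to $\Omega$ with modulus at most $1$. Lemma 2.3 or Lemma 2.4 therefore gives
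$$\max_E|\varphi_v|\le\kappa\quad\Longrightarrow\quad\max_{[0,1]}|\varphi_v|\le\delta. \tag{3.6}$$

(i) For $t\in E$, the point $T_1x(t)$ is within $R+4\varepsilon<2R$ of $x_1$, so it is interior to $C$. Hence $T_1x(t)=x(t)-\lambda Ax(t)$, and
$$\|Ax(t)\|\le4L\varepsilon\le\kappa LR.$$
Applying (3.6) to every unit vector $v$ gives $\|Az\|\le\delta LR$ on $[x,p]$. It follows that $\|z-T_1z\|\le\delta R/2$ there.

Now let $T\in\{T_2,T_3,T_4\}$, $t\in[0,1]$, $z=x(t)$ and $l=\|x-p\|$. Then $\|Tz-x\|\le tl+2\varepsilon$ and $\|Tz-p\|\le(1-t)l$. Therefore
$$\|Tz-z\|^2=(1-t)\|Tz-x\|^2+t\|Tz-p\|^2-t(1-t)l^2\le l\varepsilon+4\varepsilon^2\le\delta R^2.$$

(ii) For each $y\in C$, the function $s\mapsto f(p+s(y-p))$ is nondecreasing on $[0,1]$, because $p$ is a dual solution. So $f(p)=\min_Cf$.

Let $t\in E$ and $z=T_1x(t)$. Lemma 2.1(i) gives $0\le\langle Az,z-p\rangle\le18LR\varepsilon$. The function $y\mapsto\langle Ay,y-p\rangle$ is $4LR$-Lipschitz on $\mathbb B(x_1,2R)$, so
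$$(1-t)\,|\langle Ax(t),x-p\rangle|\le26LR\varepsilon.$$
Take $v=(x-p)/(3R)$. Since $1-t\ge7/8$, we get $|\varphi_v|\le10\varepsilon/R=\kappa$ on $E$. By (3.6),
$$f(x)-f(p)=3LR^2\int_0^1\varphi_v(t)\,dt\le3\delta LR^2.$$
Finally, $\|P_Cx-x\|\le\|T_1x-x\|\le2\varepsilon$, so $f(P_Cx)\le f(x)+\delta LR^2$. ∎

**Corollary 3.4.** *Assume the hypotheses of Theorem 3.3, with $C\supset\mathbb B(x_1,2R)$, and let $0<\eta\le R$. In each of the following cases, $\|x-p\|<\eta$ with probability at least $1-3\alpha$.*

(i) *The number $\mu(\eta)=\min_{\|z-p\|=\eta}r(z)$ is positive, and $\delta<(\mu(\eta)/R)^2$. Positivity holds for all small $\eta$ if $p$ is isolated in $\Theta$.*

(ii) *Condition* (P) *holds, $A$ does not vanish identically on any line through $p$, and*
$$\delta=\frac{\mu_0}{2LR}\Big(\frac\eta{4R}\Big)^k,\qquad\text{where}\quad0<\mu_0\le\min_{\|v\|=1}\ \max_{0\le s\le R}\|A(p+sv)\|.$$

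*Case* (ii) *covers every isolated zero $p$ of a polynomial $A$ in this setting. The number of evaluations is then*
$$O\Big((d/\alpha)^{5/2}\big[k\ln(2dR/\eta)+\ln(LR/\mu_0)\big]^{6/5}\Big).$$

*Proof.* Suppose the conclusion of Theorem 3.3(i) holds and $\|x-p\|\ge\eta$.

In case (i), the segment $[x,p]$ contains a point $z$ with $\|z-p\|=\eta$. Then $\mu(\eta)\le r(z)\le\sqrt\delta R<\mu(\eta)$, a contradiction.

In case (ii), the minimum over $v$ is positive by compactness, so $\mu_0$ exists. Let $v=(x-p)/\|x-p\|$. For each unit vector $w$, apply Lemma 2.3 to $s\mapsto\langle A(p+sv),w\rangle$, with the subset $[0,\eta]$ of $[0,R]$. This gives $\mu_0\le(4R/\eta)^k\delta LR=\mu_0/2$, a contradiction. The count follows from Theorem 3.3. ∎

Setting $S=I$, $B=0$, $M=N_C$ and $A=\nabla f$ in Theorem 3.3(ii) gives a result in global optimization. It needs neither isolation nor a condition number.

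**Corollary 3.5.** *Let $C\subset\mathbb B(x_1,R)$ be closed and convex, and let $f$ be a polynomial of degree at most $k$. Suppose $f$ is nondecreasing along every segment in $C$ that starts at some unknown point $p\in C$. Let $\nabla f$ be $L$-Lipschitz and bounded by $LR$ on $\mathbb B(x_1,2R)$. Then, for $\delta\in(0,1)$,*
$$O\Big((d/\alpha)^{5/2}\big[k\ln(2d)+\ln(2/\delta)\big]^{6/5}\Big)$$
*gradient evaluations and projections onto $C$ suffice to find, with probability at least $1-3\alpha$, a point $z\in C$ with $f(z)\le\min_Cf+4\delta LR^2$.*

In all these results, the additional arithmetic per evaluation is polynomial in $d$.

We next show that the fraction $1/(8d)$ in (3.2) is optimal up to a factor of order $\ln d$.

**Theorem 3.6.** *Let $d\ge2$ and $0<t\le1/4$. Take $x_1=0$, $R=1$, $L=40$, $C=\mathbb B(0,2)$, $S=I$, $B=0$ and $M=N_C$. There are $L$-Lipschitz mappings $A_p:C\to\mathbb R^d$, indexed by unit vectors $p$, with the following properties.*

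(i) *The point $p$ is the only dual solution. Every other solution $z$ satisfies $\big|\|z-p\|-1\big|\le t$.*

(ii) *Let $\varepsilon\le10^{-5}t$. For every randomized algorithm using at most $n$ values of the mapping, there is $p$ such that, with probability at least $1-2(n+1)e^{-td/48}$, its output $x$ satisfies*
$$\|x-p\|\ge0.99\qquad\text{and}\qquad\max\{r(x),r(x(t))\}>2\varepsilon.$$

*Proof.* Put $\gamma=\sqrt{t/24}$, so that $\gamma^2\le1/96$. Define
$$A_0z=z-P_{\mathbb B(0,\gamma)}z,\qquad\psi(z)=(|\langle z,p\rangle|-\gamma\|z\|)_+,\qquad\chi(z)=\min\{1,2\|z-p\|^2\},$$
$$A_pz=\chi(z)A_0z+4\psi(z)(z-p).$$
On $C$, the two summands have Lipschitz constants at most $7$ and $32$. Since $\langle z,p\rangle\le\gamma\|z\|+\psi(z)$, we have
$$\langle A_0z,z-p\rangle\ge(\|z\|-\gamma)_+^2-\psi(z).$$
Hence
$$\langle A_pz,z-p\rangle\ge\chi(z)\big[(\|z\|-\gamma)_+^2+\psi(z)\big]\ge0. \tag{3.7}$$

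So $p$ is a dual solution. By (3.7), any other solution has $\|z\|\le\gamma$ and $\psi(z)=0$, and therefore $\big|\|z-p\|^2-1\big|\le3\gamma^2$. In particular, $p$ is an isolated solution. The dual solution set is convex, so it equals $\{p\}$. This proves (i).

For (ii), we first show that
$$r(y)\le2\varepsilon\ \text{ and }\ \|y-p\|\ge0.6\quad\Longrightarrow\quad\big|\|y-p\|-1\big|\le11\gamma^2. \tag{3.8}$$
Indeed, $z=T_1y$ satisfies $\|z-p\|\ge1/2$, so $\chi(z)\ge1/2$. Lemma 2.1(i) and (3.7) give
$$(\|z\|-\gamma)_+^2+\psi(z)\le1440\varepsilon\le\gamma^2.$$
Thus $\|z\|\le2\gamma$ and $|\langle z,p\rangle|\le3\gamma^2$. Consequently $\big|\|z-p\|-1\big|\le10\gamma^2$, and (3.8) follows from $\|y-z\|\le2\varepsilon$.

Choose $p$ uniformly on the unit sphere, and run the algorithm on $A_0$. Its queries and output are independent of $p$. By the spherical cap bound [15, Lemma 2.2], a fixed $z$ has $\psi(z)>0$ with probability at most $2e^{-d\gamma^2/2}$. So $\psi$ vanishes at all queries and at the output with probability at least $1-2(n+1)e^{-td/48}$. By averaging, the same bound holds for some fixed $p$.

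Where $\psi(z)=0$, we have $\|z-p\|^2\ge1-\gamma^2$, and hence $A_pz=A_0z$. On the event above, the run on $A_p$ therefore coincides with the run on $A_0$. Its output satisfies $\|x-p\|\ge0.99$, and so $\|x(t)-p\|\ge0.6$. If both residuals were at most $2\varepsilon$, then (3.8) would give
$$1-t=\frac{\|x(t)-p\|}{\|x-p\|}\ge\frac{1-11\gamma^2}{1+11\gamma^2}\ge1-22\gamma^2.$$
This contradicts $t=24\gamma^2$. ∎

Finally, the hypothesis on lines in Corollary 3.4(ii) cannot simply be dropped. The proof uses a self-reduction argument going back to Selman [16].

**Proposition 3.7.** *Let $C=\mathbb B(0,4)$. Consider rational polynomial mappings $A$ of degree four that are promised to have a dual solution in $\mathbb B(0,2)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm finds, with probability at least $2/3$, a point within $\eta$ of $SOL_D(C,A)$ in time polynomial in the input length and $1/\eta$.*

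*Proof.* For a graph with adjacency matrix $(e_{ij})$ and clique number $\omega$, the form $P(y)=\sum_{i,j}e_{ij}y_i^2y_j^2$ has maximum $1-1/\omega$ on the unit sphere [17]. Take two graphs, with forms $P_0,P_1$ and maxima $m_0,m_1$. For an integer $n\ge2$, put $c=2-\frac1n-\frac1{n-1}$ and
$$A(y,z,s)=\Big(s\|y\|^2y-\tfrac14\nabla P_0(y),\ \ (c-s)\|z\|^2z-\tfrac14\nabla P_1(z),\ \ \|z\|^4-\|y\|^4\Big).$$
By Euler's identity,
$$\langle A(y,z,s),(y,z,s-\theta)\rangle=\theta\|y\|^4-P_0(y)+(c-\theta)\|z\|^4-P_1(z).$$

Suppose $(\bar y,\bar z,\theta)$ is a dual solution. Test it at $(y,0,s)$ with $y$ small and $|s|<4$. The odd cubic term $\langle s\|y\|^2y-\frac14\nabla P_0(y),\bar y\rangle$ must vanish identically for each such $s$, so $\bar y=0$. Likewise $\bar z=0$. Hence
$$SOL_D(C,A)=\{(0,0,\theta):m_0\le\theta\le c-m_1\}.$$

Given a 3-CNF formula with $n$ clauses, form the usual graph whose vertices are the occurrences of literals. Two vertices are adjacent if they lie in different clauses and are not contradictory. For a partial assignment, delete all edges at falsified literals. The clique number is at most $n$, with equality exactly when the assignment extends to a satisfying one.

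Apply the construction to the two graphs obtained by giving the next variable each of its values. If exactly one choice extends, the promise holds. All dual solutions then have $\theta\ge1-\frac1n$ if it is the first choice, and $\theta\le1-\frac1{n-1}$ if it is the second. Accuracy $\eta=1/(3n^2)$ distinguishes these cases. If both choices extend, any answer is acceptable, and we stop the algorithm at its time bound. Using majority votes and fixing the variables one at a time, we find a satisfying assignment with high probability whenever one exists. ∎

## 4. Conclusions

A common dual solution can be used for more than guaranteeing convergence to some solution. For Lipschitz problems in $\mathbb R^d$, Algorithm 1 gets past spurious solutions of relative radial thickness of order $1/d$ at polynomial cost. No method can do so in general for thickness much larger than $(\ln d)/d$. For polynomial data, this yields the dual solution itself when it is an isolated zero and the search ball lies well inside $C$. It also yields an approximate global minimizer of any polynomial that is nondecreasing along segments from a point of a compact convex set.

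Our bounds are for randomized methods in exact real arithmetic. In infinite dimensions they require a finite-dimensional subspace that approximates the dual solution. We leave open whether the factor $\ln d$ between Theorems 3.1 and 3.6 can be removed, and whether Corollary 3.5 has a deterministic version that is polynomial in the degree.
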